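# Exactly Optimal Risk-Sensitive Dual Control via Intrinsic Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract—** Subtracting an uncertainty bonus from the stage cost is a simple way to make a controller explore. It is usually viewed as an approximation of optimal dual control. We show that for linear systems with a long-run risk-sensitive quadratic cost, it gives the exact answer. Let the unknown dynamics range over any compact convex set of stabilizable systems, not necessarily with a common stabilizing gain. We determine all continuous performance profiles that an adaptive controller can guarantee on this set. A profile is achievable if and only if its average under every belief is at least the value of one Riccati problem: control the mean model, with the covariance of the belief subtracted from the cost. The lower bound applies to nonlinear and randomized policies, and a deterministic intrinsic-reward controller attains it. The result holds at every risk level at which the problem is finite, except possibly one critical value. It yields a minimax theorem for adaptive control and an exact formula for the optimal regret per step.

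## I. Introduction

A controller that learns must use the same inputs to regulate a system and to identify it. The optimal compromise is the subject of dual control [2], where exact solutions are rare. Reinforcement learning often replaces this problem by a simpler one, in which the agent earns an *intrinsic reward* for visiting uncertain regions [3].

Bartos et al. [1] recently applied this idea to the online linear quadratic regulator (LQR). They subtract a multiple of the inverse data covariance from the cost matrix and prove $\tilde{\mathcal O}(\sqrt T)$ regret from a sufficiently accurate initial model. Many exploration schemes share this rate, so it does not tell us whether a variance bonus is the right way to explore. We ask whether such a bonus ever solves a dual control problem exactly.

It does for the classical exponential-of-quadratic (LEQG) criterion. Informally, with risk parameter $\gamma$, a single controller can guarantee long-run cost $f(\Theta)$ on every model $\Theta$ if and only if

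$$
\mathbb E_\mu f(\Theta)\ \ge\ \min_K J^{\rm LEQG}\big(K,\ \mathbb E_\mu\Theta,\ \mathrm{diag}(Q,R)-\gamma^2\,\mathrm{Cov}_\mu\Theta\big)\qquad\text{for every belief }\mu .
$$

The right-hand side is the synthesis problem for the mean model with a modified weight matrix.

### A. Related Work

*a) Exploration Strategies:* Planning in the mean model with an information bonus appears in regularized information-directed sampling [4]. Worst-case tradeoffs between regret and information give general regret bounds [5], [6]. Biasing an estimate toward low-cost models goes back to [7], and [8] applies this bias to a posterior. Our controller combines these ideas.

*b) Learning the LQR:* The risk-neutral regret is of order $\sqrt T$ in general [9]–[11], and it can be logarithmic for structured models [12]. Besides [1], the Lagrangian method of [13] uses Riccati equations with a scaled variance term. For known dynamics, LEQG control and its relation to $H_\infty$ control are classical [14], [15]. For unknown dynamics, [16] bounds an episodic regret, with risk evaluated separately in each episode. Almost optimal risk-sensitive adaptive procedures for Markov models are studied in [17]. We evaluate the risk of one entire trajectory, including the risk of being misled by the data.

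*c) Dual and Adaptive Control:* Minimax adaptive control treats the model and the disturbances as adversarial [18]. The closest earlier work is by Rantzer [19]. His sufficient conditions for finite model sets contain the variance term above for beliefs that are uniform on two models. Exact solutions are known for particular fully actuated and single-input classes [20], [21], and for a scalar problem with a peak criterion [22].

The form of our result comes from repeated games with incomplete information [23]. In those games the uninformed player uses Blackwell approachability [24], which can be implemented by exponential weights [25]. That theory does not apply directly here: the state is unbounded, the system may be unstable, and rare large excursions can dominate an exponential cost.

### B. Contribution

We characterize the achievable long-run risk-sensitive costs exactly, in every dimension and for every compact convex set of stabilizable models (Theorem 2). To our knowledge, no such characterization was available. There are two main steps.

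- The intrinsic-reward problem bounds the cost of every adaptive policy from below (Theorem 1).
- This bound is attained by superposing the intrinsic-reward controller and *any* backup controller of $\ell^2$-gain below $\gamma$. The backup absorbs large excursions and does not affect the long-run value.

We also show that the backup assumption is necessary, apart from one critical value of $\gamma$ (Proposition 1).

**Outline:** Section II states the problem. Section III introduces the controller and the lower bound. Section IV contains the main theorem, and Section V solves an example in closed form. Section VI concludes, and the longer proofs are in the Appendix.

**Notation:** We write $\|\cdot\|$ for Euclidean, $\ell^2$ and spectral norms, and $\|x\|_P^2=x^\top Px$. The point mass at $\Theta$ is $\delta_\Theta$. A matrix is Schur if its spectral radius is below one. Subscripts $xx$, $xu$, $ux$ and $uu$ denote state and input blocks.

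## II. Problem Formulation

Consider the system

$$
x_{t+1}=\Theta z_t+w_t,\qquad z_t:=\begin{bmatrix}x_t\\u_t\end{bmatrix},\qquad \Theta=\begin{bmatrix}A&B\end{bmatrix},\qquad x_0=0. \tag{1}
$$

The state $x_t\in\mathbb R^{d_x}$ is measured, the input is $u_t\in\mathbb R^{d_u}$, and the noise is i.i.d. $\mathcal N(0,I)$. Any known positive definite noise covariance reduces to this case by a change of coordinates. A policy $\pi$ is a Borel, possibly randomized, rule that selects $u_t$ from the observed history.

**Assumption 1.** The unknown $\Theta$ lies in a known compact convex set $\mathcal C$ of stabilizable pairs.

The set $\mathcal C$ may be large or lower-dimensional. For $Q,R\succ0$, let $\ell(z)=x^\top Qx+u^\top Ru$ and $C_T=\sum_{t<T}\ell(z_t)$. For $\gamma>0$, the risk-sensitive cost is

$$
J_T(\pi,\Theta):=2\gamma^2\log\mathbb E^\pi_\Theta\exp\Big(\frac{C_T}{2\gamma^2}\Big),\qquad 
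J(\pi,\Theta):=\limsup_{T\to\infty}\frac{J_T(\pi,\Theta)}{T}. \tag{2}
$$

A bound on $J_T$ has two standard consequences.

- It covers all confidence levels. For every $p\in(0,1)$, we have $C_T\le J_T+2\gamma^2\log(1/p)$ with probability at least $1-p$.
- It gives robustness. If an adversary who observes the history adds $v_t$ to $w_t$, the expected cost is at most $J_T+\gamma^2\mathbb E\sum_{t<T}\|v_t\|^2$.

Improving performance on one model can worsen it on another. We therefore ask for the full set of possible guarantees.

**Definition 1.** A continuous function $f:\mathcal C\to\mathbb R$ is *achievable* if some policy satisfies $J(\pi,\Theta)\le f(\Theta)$ for all $\Theta\in\mathcal C$.

We first determine when this set is nonempty. A deterministic policy *has gain* $\gamma'$ if

$$
\sum_{t<T}\ell(z_t)\le\gamma'^2\sum_{t<T}\|w_t\|^2\qquad\text{for all }T,\ \text{all }\Theta\in\mathcal C,\ \text{and all sequences }w. \tag{3}
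$$

Let $\gamma_\circ$ be the infimum of the attainable gains. This is the quantity studied in minimax adaptive control [19].

**Proposition 1.** *We have $\gamma_\circ<\infty$. If $\gamma<\gamma_\circ$, then every policy has $J(\pi,\Theta)=\infty$ for some $\Theta\in\mathcal C$.*

**Assumption 2.** $\gamma>\gamma_\circ$.

Both assumptions hold from now on. We fix any deterministic policy $\pi_\circ$ with gain below $\gamma$ and call it the *backup*. If one static gain stabilizes all of $\mathcal C$, as in [1], it can serve as the backup for large $\gamma$. Otherwise, Appendix A gives an explicit switching backup for large $\gamma$.

## III. Proposed Method

The controller operates in epochs. It maintains a belief over models, solves a synthesis problem with an exploration bonus, and leaves large deviations to the backup.

### A. Parameter Estimation

A *belief* is a probability measure $\mu$ on $\mathcal C$. Its mean and its bonus are

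$$
\Theta_\mu:=\int\Theta\,d\mu\in\mathcal C,\qquad 
\mathcal V_\mu:=\gamma^2\int(\Theta-\Theta_\mu)^\top(\Theta-\Theta_\mu)\,d\mu . \tag{4}
$$

Let $f$ be the target profile. After an epoch of nominal length $N$ and actual length $\tau$, with time counted from the start of the epoch, we update

$$
\mu^+(d\Theta)\ \propto\ \exp\Big(-\eta\Big[\gamma^2\sum_{t<\tau}\|x_{t+1}-\Theta z_t\|^2+Nf(\Theta)\Big]\Big)\,\mu(d\Theta). \tag{5}
$$

This is a tempered posterior that favors models on which a low cost has been promised.

To see the connection with [1], take a constant $f$ and an isotropic Gaussian prior, and ignore the restriction to $\mathcal C$. Then $\Theta_\mu$ is a regularized least squares estimate and $\mathcal V_\mu=\frac{d_x}{2\eta}V_t^{-1}$, where $V_t=\lambda I+\sum_{k<t}z_kz_k^\top$. This is the form of the bonus in [1].

### B. Controller Synthesis

Fix $\Theta\in\mathcal C$ and $\mathcal V\succeq0$. For symmetric $X\prec\gamma^2I$, define

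$$
F:=(I-\gamma^{-2}X)^{-1}\Theta,\qquad \mathcal H:=\mathrm{diag}(Q,R)-\mathcal V+\Theta^\top XF,\qquad \Psi:=\mathcal H_{uu}.
$$

The Riccati map is defined at $X$ if, in addition, $\Psi\succ0$. In that case,

$$
\mathrm{Ric}(X):=\mathcal H_{xx}-\mathcal H_{xu}\Psi^{-1}\mathcal H_{ux},\qquad K:=-\Psi^{-1}\mathcal H_{ux},\qquad F_K:=F\begin{bmatrix}I\\K\end{bmatrix}. \tag{6}
$$

A fixed point $P=\mathrm{Ric}(P)$ is a *stabilizing solution* if $F_K$ is Schur. It need not be positive semidefinite.

**Definition 2.** The pair $(\Theta,\mathcal V)$ is *admissible* if $(\Theta,s\mathcal V)$ has a stabilizing solution $P(\Theta,s\mathcal V)$ for every $s\in[0,1]$. Its value is

$$
\tilde J(\Theta,\mathcal V):=-\gamma^2\log\det\big(I-\gamma^{-2}P(\Theta,\mathcal V)\big). \tag{7}
$$

A belief $\mu$ is admissible if $(\Theta_\mu,\mathcal V_\mu)$ is.

We use one result from state-feedback $H_\infty$ theory [26, Ch. 3]:

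> If $Q,R\succ0$ and some causal controller has gain below $\gamma$ on a known model $\Theta$, then $(\Theta,0)$ has a stabilizing solution $P\succeq Q$. The Riccati iteration started at $X=0$ is well defined and converges to it.

Thus every point mass is admissible. The number $J_\star(\Theta):=\tilde J(\Theta,0)>0$ is the optimal cost when $\Theta$ is known.

To measure the distance to inadmissibility, let

$$
q_{\Theta,\mathcal V}(z,y):=\ell(z)-z^\top\mathcal Vz-\gamma^2\|y-\Theta z\|^2 . \tag{8}
$$

Let $\mathsf H$ be the space of square-summable sequences $\xi=(z_t)_{t\ge0}$ with $x_0=0$. No dynamics are imposed on these sequences. Define the bounded self-adjoint operator $\mathsf G_{\Theta,\mathcal V}$ on $\mathsf H$ and its *margin* $\sigma$ by

$$
\langle\xi,\mathsf G_{\Theta,\mathcal V}\xi\rangle=\sum_{t\ge0}q_{\Theta,\mathcal V}(z_t,x_{t+1}),\qquad 
\sigma(\Theta,\mathcal V):=\inf_{\|\xi\|=1}\|\mathsf G_{\Theta,\mathcal V}\xi\| .
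$$

The margin is continuous in $(\Theta,\mathcal V)$. The next lemma is a version of the classical link between such operators and Riccati equations [27].

**Lemma 1.** *A pair $(\Theta,\mathcal V)$ is admissible if and only if $\sigma(\Theta,s\mathcal V)>0$ for all $s\in[0,1]$. On admissible pairs, the stabilizing solution is unique and continuous, and $P(\Theta,s\mathcal V)$ is nonincreasing in $s$. In particular, $\tilde J(\Theta,\mathcal V)\le J_\star(\Theta)$.*

The intrinsic-reward value is optimistic in a strong sense: it bounds the cost of adaptive policies as well as fixed gains.

**Theorem 1.** *Let $\pi$ be any policy with $J(\pi,\Theta)<\infty$ for all $\Theta\in\mathcal C$. Then every finitely supported admissible belief satisfies*

$$
\int J(\pi,\Theta)\,d\mu\ \ge\ \tilde J(\Theta_\mu,\mathcal V_\mu).
$$

The shape and the scale of the bonus both come from the bias–variance identity $\int q_{\Theta,0}\,d\mu=q_{\Theta_\mu,\mathcal V_\mu}$.

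### C. Algorithm and Discussion

As in tube-based control [28], we split the trajectory as $z_t=z^{\rm n}_t+z^{\rm b}_t$. The synthesis step generates the nominal part $z^{\rm n}$, and the backup controls the remainder $z^{\rm b}$.

---

**Algorithm 1:** Risk-sensitive dual control with intrinsic rewards

**Initialization:** Choose a belief $\mu$ with support $\mathcal C$ and parameters $L,\alpha,\kappa,H,N,r,\eta$. Then repeat the following epoch.

1. Reset the clock to $t=0$, restart $\pi_\circ$, and set $x^{\rm n}_0=x_0$.
2. Let $s$ be the smallest number in $[0,1]$ with $\sigma(\Theta_\mu,s\mathcal V_\mu)\le\kappa$. If there is none, let $s=1$.
3. **If $s\ge1-\alpha$ (regulation):** compute $K$ and $F$ from the stabilizing solution for $(\Theta_\mu,s\mathcal V_\mu)$. With $e_t:=x_{t+1}-Fz_t$, generate
$$
u^{\rm n}_t=Kx^{\rm n}_t,\qquad x^{\rm n}_{t+1}=Fz^{\rm n}_t+e_t\,\mathbf 1\{t<N,\ \|e_t\|\le H\}.
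$$
4. **Otherwise (probing):** choose a unit vector $\xi\in\mathsf H$ that vanishes for $t\ge N$ and satisfies $\|\mathsf G_{\Theta_\mu,s\mathcal V_\mu}\xi\|\le2\kappa$. Set $z^{\rm n}_t=r\xi_t$, except that $x^{\rm n}_0=x_0$ is kept.
5. Apply $u_t=u^{\rm n}_t+\pi_\circ(x_0-x^{\rm n}_0,\dots,x_t-x^{\rm n}_t)$. End the epoch at the first time $\tau\ge N$ with $\|x_\tau\|\le L$.
6. Update $\mu$ by (5).

---

In a regulation epoch, the backup sees only zeros until some $e_t$ is withheld from the nominal part. Up to that time the input is simply $u_t=Kx_t$, the Riccati feedback for the modified cost.

Probing occurs when a fraction of the bonus already makes the synthesis problem nearly singular. There is then a direction $\xi$ along which the full intrinsic reward outweighs the cost, and the controller follows it with a fixed amplitude. Neither mode injects random noise.

## IV. Regret Analysis

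Our main result states that the inequalities of Theorem 1 are the only constraints on adaptive performance.

**Theorem 2.** *Under Assumptions 1 and 2, a continuous function $f:\mathcal C\to\mathbb R$ is achievable if and only if*

$$
\int f\,d\mu\ \ge\ \tilde J(\Theta_\mu,\mathcal V_\mu)\qquad\text{for every admissible belief }\mu. \tag{9}
$$

*If (9) holds, then for every $\varepsilon>0$ there are parameters and a constant $c$ such that Algorithm 1 satisfies*

$$
J_T(\pi,\Theta)\le T\big(f(\Theta)+\varepsilon\big)+c\qquad\text{for all }T\text{ and all }\Theta\in\mathcal C. \tag{10}
$$

*Restarting it with decreasing $\varepsilon$ gives one deterministic policy, independent of $T$, with $J_T(\pi,\Theta)\le Tf(\Theta)+o(T)$ uniformly on $\mathcal C$.*

*Proof:* See Appendices D and E. ∎

**Corollary 1 (Minimax theorem).** *Every continuous convex $f\ge J_\star$ is achievable. In particular,*

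$$
\min_\pi\sup_{\Theta\in\mathcal C}J(\pi,\Theta)=\max_{\Theta\in\mathcal C}J_\star(\Theta).
$$

*Proof:* Jensen's inequality and Lemma 1 give $\int f\,d\mu\ge J_\star(\Theta_\mu)\ge\tilde J(\Theta_\mu,\mathcal V_\mu)$. Apply this to the constant $f=\max J_\star$. Point masses in (9) give the reverse inequality. ∎

Thus, in the worst case over $\mathcal C$, an adaptive controller does exactly as well as one that is told the model. The value does not depend on the quality of the backup.

**Corollary 2 (Exact regret per step).**

$$
\min_\pi\sup_{\Theta\in\mathcal C}\big[J(\pi,\Theta)-J_\star(\Theta)\big]=\sup_{\mu\ \mathrm{admissible}}\Big[\tilde J(\Theta_\mu,\mathcal V_\mu)-\int J_\star\,d\mu\Big]. \tag{11}
$$

*The optimal competitive ratio $\min_\pi\sup_\Theta J(\pi,\Theta)/J_\star(\Theta)$ is the supremum of $\tilde J(\Theta_\mu,\mathcal V_\mu)/\int J_\star\,d\mu$ over the same beliefs.*

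*Proof:* Apply Theorem 2 to $f=J_\star+\rho$ and to $f=\rho J_\star$, and minimize over $\rho$. ∎

Table I places the result among earlier guarantees. The criteria differ, and Theorem 2 does not imply the results in the other rows.

**Table I.** Optimality guarantees for adaptive control of linear systems.

| | Models | Criterion | Guarantee |
|---|---|---|---|
| [1] | small ball | high-probability regret | optimal order in $T$, up to logarithms |
| [19] | finite set | $\ell^2$-gain | sufficient condition |
| [20], [21] | special classes | quadratic minimax game | exact solution |
| [22] | scalar | peak state | exact value |
| Theorem 2 | any compact convex stabilizable set | long-run LEQG cost | exact set of achievable profiles |

## V. Closed-Form Example

Consider a scalar system with a known pole $0<|A|<1$ and an unknown input gain $B\in[-\beta,\beta]$. Here $\gamma_\circ=\sqrt Q/(1-|A|)$, because $u=0$ attains this gain and nothing does better when $B=0$. Write $J_\star(B)$ for the known-model cost.

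**Proposition 2.** *For every $\gamma>\gamma_\circ$, the optimal regret per step (11) equals*

$$
J_\star(0)-J_\star\big(\min\{\beta,\sqrt R/\gamma\}\big).
$$

The proof is in Appendix F. The formula shows a sharp transition. If $\beta\le\sqrt R/\gamma$, the bonus never exceeds the input penalty, and it is minimax optimal to apply $u=0$ and learn nothing. If $\beta>\sqrt R/\gamma$, learning strictly helps, and the regret no longer grows with the size of the uncertainty set.

## VI. Conclusion

We have shown that a variance bonus describes long-run risk-sensitive dual control exactly. The same Riccati problem limits what any adaptive policy can do and supplies the feedback that reaches this limit.

The result has limitations. We give no rate for the $o(T)$ term, and the case $\gamma=\gamma_\circ$ is not covered. Convexity of $\mathcal C$ is used in both directions of the proof. We also make no claim of computational efficiency: the algorithm needs the moments of the belief, and we do not compute a backup with gain close to $\gamma_\circ$.

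## Appendix

Dividing all costs by $\gamma^2$, we assume $\gamma=1$ in Appendices A–E. The letter $c$ denotes constants that may change from line to line.

A *path* is a vector $\zeta=\zeta_{0:k}=(z_0,\dots,z_{k-1},x_k)$. Define

$$
G_{\Theta,\mathcal V}(\zeta):=\sum_{t<k}q_{\Theta,\mathcal V}(z_t,x_{t+1}),\qquad G_\Theta:=G_{\Theta,0},\qquad G_\mu:=\int G_\Theta\,d\mu=G_{\Theta_\mu,\mathcal V_\mu}.
$$

For $s\in[0,1]$, let $\mu^s:=(1-s)\delta_{\Theta_\mu}+s\mu$. Since $\mathcal C$ is convex, $\mu^s$ is a belief. It has mean $\Theta_\mu$ and bonus $s\mathcal V_\mu$.

Integrals over states use Lebesgue measure divided by $(2\pi)^{d_x/2}$. For a deterministic policy, inserting the Gaussian density gives

$$
e^{J_T(\pi,\Theta)/2}=\int e^{G_\Theta(\zeta_{0:T})/2}\,dx_{1:T}. \tag{12}
$$

Whenever $\mathrm{Ric}(X)$ is defined, completing squares with $S:=I-X$ gives

$$
q_{\Theta,\mathcal V}(z,y)+y^\top Xy=x^\top\mathrm{Ric}(X)x+\|u-Kx\|_\Psi^2-\|y-Fz\|_S^2 . \tag{13}
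$$

At a fixed point $P$, this telescopes to

$$
G_{\Theta,\mathcal V}(\zeta)=x_0^\top Px_0-x_k^\top Px_k+\sum_{t<k}\Big(\|u_t-Kx_t\|^2_\Psi-\|x_{t+1}-Fz_t\|_S^2\Big). \tag{14}
$$

For square-summable infinite sequences, the same identity holds without the terminal term.

### A. Proof of Proposition 1

*1) Finiteness of $\gamma_\circ$:* We use a switching argument in the spirit of [29]. By compactness, there are gains $K_1,\dots,K_p$ and a constant $g$ with the following property. Each $\Theta\in\mathcal C$ has a *suitable* gain in this list which, when applied on any interval $[k,k')$, gives

$$
\sum_{t=k+1}^{k'}\|x_t\|^2\le g\Big(\|x_k\|^2+\sum_{t=k}^{k'-1}\|w_t\|^2\Big).
$$

Let $E_t:=\sum_{i\le t}\|x_i\|^2$. Use the gains cyclically. A phase that begins at time $k$ ends at the first time $k'$ with $E_{k'}>2(g+1)E_k$.

Fix $T$ and let $W:=\sum_{t<T}\|w_t\|^2$. If a phase with a suitable gain ends at $k'\le T$, then

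$$
E_{k'}\le(g+1)E_k+gW\le \tfrac12E_{k'}+gW,
$$

so $E_{k'}\le2gW$. Within any phase, up to time $T$, the energy grows from $E_k$ to at most $c(E_k+W)$. Time $T$ is at most $p$ phases after time zero or after the end of a suitable phase. Hence $E_T\le cW$, which proves (3) with a finite gain.

*2) Necessity:* Suppose $J(\pi,\Theta)<\infty$ on $\mathcal C$. Since $J_T$ is nondecreasing in $T$, every $J_T(\pi,\Theta)$ is finite. We construct a policy with gain $1$.

Let $\Theta_1,\Theta_2,\dots$ be dense in $\mathcal C$, and fix $k$. By Fubini's theorem and (12), we can freeze the internal randomness of $\pi$ so that $Z_0<\infty$, where

$$
Z_t(x_{1:t}):=\int\sum_{i\le k}e^{G_{\Theta_i}(\zeta_{0:k})/2}\,dx_{t+1:k}.
$$

Call $x_{1:t}$ *good* if $Z_t\le Z_0$. Since $Z_t=\int Z_{t+1}\,dx_{t+1}$, a good sequence has a good extension in every cube of measure one. Since stage costs are nonnegative,

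$$
2\log Z_t\ge G_{\Theta_i}(\zeta_{0:t})+\ell(z_t)\qquad\text{for }t<k,\ i\le k.
$$

Scale the good histories, including their inputs, by a sufficiently small constant. By homogeneity, we obtain a family $\mathcal F_k$ of histories $(z_0,\dots,z_t)$ with $t<k$ and $x_0=0$. It contains a history with $t=0$, and each member has two properties:

- $G_{\Theta_i}(\zeta_{0:t})+\ell(z_t)\le1/k$ for all $i\le k$.
- If $t+1<k$, then for every $y$ it has an extension in $\mathcal F_k$ with $\|x_{t+1}-y\|\le1/k$.

Let $\mathcal F$ be the set of subsequential limits, as $k\to\infty$, of members of $\mathcal F_k$ of a fixed length. This set is closed for each length. The first property bounds $u_t$ in terms of $\zeta_{0:t}$, so the inputs of the extensions have convergent subsequences.

It follows that $\mathcal F$ contains a history with $t=0$. It also follows that every member has an extension in $\mathcal F$ with any prescribed $x_{t+1}$. The possible next inputs form nonempty compact sets with a closed graph, so they admit a Borel selection.

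By density, the resulting policy satisfies $G_\Theta(\zeta_{0:t})\le0$ for all $t$, all $\Theta\in\mathcal C$ and all state sequences. This is (3) with gain $1$, so $\gamma_\circ\le\gamma$. ∎

### B. Proof of Lemma 1

*1) Consequences of a stabilizing solution:* Since $F_K$ is Schur, the residual map $\xi\mapsto(u_t-Kx_t,\ x_{t+1}-Fz_t)_{t\ge0}$ is a bounded bijection from $\mathsf H$ onto $\ell^2$. By (14), $\mathsf G$ is congruent to $\mathrm{diag}(\Psi,-S)$ through this map. Hence $\mathsf G$ is invertible and $\sigma>0$.

Let $\xi^x$ be the sequence that starts at $x$ and has zero residuals. By (14), it is a stationary point of $G_{\Theta,\mathcal V}$ among square-summable sequences starting at $x$. It is the only one, because $\mathsf G$ is invertible. Since $x^\top Px=G_{\Theta,\mathcal V}(\xi^x)$, the stabilizing solution is unique. Solving the stationarity equation also gives

$$
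\|\xi^x\|\le c\,(1+1/\sigma)\|x\|, \tag{15}
$$

with $c$ uniform over bounded sets of pairs.

The derivative of $\mathrm{Ric}$ at $P$ is $D\mapsto F_K^\top DF_K$, which has spectral radius below one. By the implicit function theorem, a stabilizing solution exists for all nearby pairs and depends smoothly on them. Along the ray $s\mathcal V$,

$$
\dot P=F_K^\top\dot PF_K-\begin{bmatrix}I\\K\end{bmatrix}^\top\mathcal V\begin{bmatrix}I\\K\end{bmatrix},
$$

so $\dot P\preceq0$.

*2) A positive margin implies admissibility:* Suppose $\sigma(\Theta,s\mathcal V)\ge\kappa>0$ on $[0,1]$. A stabilizing solution exists at $s=0$, and existence is an open condition. It therefore suffices to show that existence on $[0,s^*)$ implies existence at $s^*\le1$.

On $[0,s^*)$, we have $P\preceq P(\Theta,0)\prec I$. By (15), the quantities $K$, $P$ and $\sum_t\|F_K^t\|^2$ are uniformly bounded.

To bound $\Psi$ from below, take $\xi\in\mathsf H$ with $u_0=v$ and all other residuals zero. By (14), the only nonzero entry of $\mathsf G\xi$ is $\Psi v$. Thus $\|\Psi v\|\ge\kappa\|\xi\|\ge\kappa\|v\|$, and $\Psi\succeq\kappa I$.

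Any limit point of $P$ as $s\uparrow s^*$ therefore lies in the domain of the Riccati map at $s^*$ and is a fixed point. By Fatou's lemma it satisfies $\sum_t\|F_K^t\|^2<\infty$, so it is stabilizing. ∎

### C. Proof of Theorem 1

Write $\mathrm{Ric}_s$ and $P_s$ for the Riccati map and stabilizing solution of $(\Theta_\mu,s\mathcal V_\mu)$. Let $J_k(\pi,\Theta;x)$ be the cost (2) from initial state $x$. Call a symmetric matrix $X$ *certified at $s$* if there are $k\ge0$ and $b\in\mathbb R$ such that

$$
\int J_k(\pi',\Theta;x)\,d\mu^s\ge x^\top Xx+b\qquad\text{for all policies }\pi'\text{ and all }x. \tag{16}
$$

The zero matrix is certified at every $s$, since $J_k\ge0$.

*1) One step of dynamic programming:* Suppose (16) holds and $\mathrm{Ric}_s(X)$ is defined. Let $\pi'_0$ be the law of the first input, and let $\pi'_{u,y}$ be the continuation of $\pi'$ after the first transition. Then

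$$
e^{J_{k+1}(\pi',\Theta;x)/2}=\iint \exp\Big(\tfrac12\big[q_{\Theta,0}(z,y)+J_k(\pi'_{u,y},\Theta;y)\big]\Big)\,dy\,\pi'_0(du).
$$

Take the geometric mean over $\Theta$ with weights $\mu^s$. Hölder's inequality, (16) and (13) give

$$
\begin{aligned}
\exp\Big(\tfrac12\int J_{k+1}\,d\mu^s\Big)&\ge\iint\exp\Big(\tfrac12\big[q_{\Theta_\mu,s\mathcal V_\mu}(z,y)+y^\top Xy+b\big]\Big)\,dy\,\pi'_0(du)\\
&\ge\det(I-X)^{-1/2}\exp\Big(\tfrac12\big[x^\top\mathrm{Ric}_s(X)x+b\big]\Big).
\end{aligned}
$$

Thus (16) is preserved under

$$
(k,\ X,\ b)\ \mapsto\ \big(k+1,\ \mathrm{Ric}_s(X),\ b-\log\det(I-X)\big). \tag{17}
$$

*2) Continuation in $s$:* The modified cost can be indefinite, so the iteration from zero may break down when $s>0$. We instead increase the bonus gradually.

The derivative of $\mathrm{Ric}_s$ at $P_s$ has spectral radius below one. Hence $\mathrm{Ric}_s$ is a contraction near $P_s$ in a suitable norm, locally uniformly in $s$. By compactness, there is $\varrho>0$ such that for every $s\in[0,1]$, the iteration started within distance $\varrho$ of $P_s$ is well defined and converges to $P_s$.

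Call $s$ *reached* if $P_s$ is a limit of matrices certified at $s$. By (17) and the cited $H_\infty$ result, $s=0$ is reached.

Suppose $s$ is reached, and let $s'=s+a(1-s)$ with $a\in(0,1)$. Then $\mu^{s'}\ge(1-a)\mu^s$. Since $J_k\ge0$, the matrix $(1-a)X$ is certified at $s'$ whenever $X$ is certified at $s$.

By uniform continuity, we can choose $a$, independently of $s$, so that $\|(1-a)P_s-P_{s'}\|<\varrho$. Iterating (17) then shows that $s'$ is reached. Hence all the points $s_j=1-(1-a)^j$ are reached.

*3) Conclusion:* At a reached $s$, iterating (17) and setting $x=0$ gives

$$
\liminf_{T\to\infty}\frac1T\int J_T(\pi,\Theta)\,d\mu^s\ge-\log\det(I-P_s).
$$

Since $\mu$ has finite support,

$$
(1-s_j)J(\pi,\Theta_\mu)+s_j\int J(\pi,\Theta)\,d\mu\ge\tilde J(\Theta_\mu,s_j\mathcal V_\mu).
$$

Let $j\to\infty$, using $J(\pi,\Theta_\mu)<\infty$ and Lemma 1. ∎

### D. Bounds for a single epoch

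Consider an epoch started with belief $\mu$ and $\|x_0\|\le L$. Write its path as $\zeta=\zeta^{\rm n}+\zeta^{\rm b}$.

The path $\zeta^{\rm b}$ starts at zero, and its inputs follow $\pi_\circ$. For *every* $\Theta\in\mathcal C$, it is a trajectory of (1) with disturbances $w'_t:=x^{\rm b}_{t+1}-\Theta z^{\rm b}_t$. Let $\gamma'<1$ be the gain of $\pi_\circ$. Then (3) gives $G_\Theta(\zeta^{\rm b})\le-(1-\gamma'^2)\|w'\|^2$ and $\|\zeta^{\rm b}\|^2\le c\|w'\|^2$. Hence there is $\nu>0$, independent of the algorithm parameters, with

$$
G_\Theta(\zeta^{\rm b})\le-\nu\|\zeta^{\rm b}\|^2\qquad\text{for all }\Theta\in\mathcal C. \tag{18}
$$

This also holds for initial segments, and it can be averaged over any belief.

Fix $L$ so that $\int_{\|x\|>L}e^{-\nu\|x\|^2/32}dx\le\frac12$. Since $\|x_t\|>L$ for $N\le t<\tau$, a geometric series gives, for all $x_{1:N}$,

$$
\sum_{k\ge N}\int\mathbf 1\{\tau\ge k\}\exp\Big(-\frac\nu{32}\sum_{t=N+1}^k\|x_t\|^2\Big)dx_{N+1:k}\le c_0. \tag{19}
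$$

Here $c_0$ depends only on $\nu$ and $d_x$. Integrating over the first $N$ states as well gives

$$
\sum_{k\ge0}\int\mathbf 1\{\tau\ge k\}\,e^{-\nu\|\zeta_{0:k}\|^2/32}\,dx_{1:k}\le c_N<\infty. \tag{20}
$$

We denote integration over completed epochs by

$$
\mathcal I[\phi]:=\sum_{k\ge N}\int\mathbf 1\{\tau=k\}\,\phi(\zeta_{0:k})\,dx_{1:k}.
$$

**Lemma 2.** *Let $f$ be continuous and satisfy (9), and let $\varepsilon>0$. There are parameters $\alpha,\kappa,H,N,r$ and a constant $c_1$ such that, for every belief $\mu$ and every $\|x_0\|\le L$:*

*(a) $G_\Theta(\zeta)\le c_1-\frac\nu4\|\zeta\|^2$ for all $\Theta\in\mathcal C$ and every initial segment $\zeta$ of the epoch;*

*(b) $\mathcal I[e^{G_\mu/2}]\le\exp\big(\frac N2\big[\int f\,d\mu+\varepsilon\big]\big)$.*

*Proof:* Point masses in (9) give $f\ge J_\star>0$. Let $\bar v>0$ bound $\|\mathcal V_\mu\|$ over all beliefs, and define

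$$
\sigma_0:=\min_{\Theta\in\mathcal C}\sigma(\Theta,0)>0,\qquad \omega:=\frac{\sigma_0^2}{4\bar v}.
$$

Choose $\alpha\in(0,1)$ and then $\kappa>0$ such that

$$
\alpha\max f\le\frac\varepsilon4,\qquad\alpha\bar v\le\frac\nu4,\qquad\kappa\le\min\Big\{\frac{\sigma_0}4,\frac\nu8,\frac{\alpha\omega}{16}\Big\}. \tag{21}
$$

The pairs with $\Theta\in\mathcal C$, $0\preceq\mathcal V\preceq\bar vI$ and $\sigma(\Theta,\mathcal V)\le\kappa$ form a compact set. Each has a finitely supported unit vector $\xi$ with $\|\mathsf G\xi\|<2\kappa$, and the same vector works for nearby pairs. A finite list of vectors therefore suffices in step 4. We use the first suitable vector in the list and take $N$ larger than all their supports. This also makes the policy Borel.

*1) Regulation epochs:* Consider the bounded pairs above, now with margin at least $\kappa$ along the whole segment from zero bonus. They form a compact set that contains $(\Theta_\mu,s\mathcal V_\mu)$. By Lemma 1, the belief $\mu^s$ is admissible, the Riccati data are uniformly bounded, and $F_K$ is uniformly exponentially stable. Hence

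$$
\sup_t\|x^{\rm n}_t\|^2+\sum_{t\ge N}\|x^{\rm n}_t\|^2\le c(1+H^2). \tag{22}
$$

In this part of the proof, constants do not depend on $N$ or $H$.

Let $e^{\rm n}_t:=e_t\mathbf 1\{t<N,\|e_t\|\le H\}$ and $e^{\rm b}_t:=e_t-e^{\rm n}_t$. By construction,

$$
u_t-Kx_t=u^{\rm b}_t-Kx^{\rm b}_t,\qquad x^{\rm b}_{t+1}-Fz^{\rm b}_t=e^{\rm b}_t,\qquad \|e_t\|_S^2=\|e^{\rm n}_t\|_S^2+\|e^{\rm b}_t\|_S^2.
$$

The last identity holds because at least one of $e^{\rm n}_t$ and $e^{\rm b}_t$ is zero.

Apply (14) to $\zeta$ and to $\zeta^{\rm b}$, and subtract. The input residuals cancel, whatever the backup does. The boundary terms are bounded by (22) and $\|x_0\|,\|x_\tau\|\le L$. We obtain

$$
G_\mu(\zeta)\le G_{\mu^s}(\zeta)\le G_{\mu^s}(\zeta^{\rm b})-\sum_{t<N}\|e^{\rm n}_t\|_S^2+c(1+H^2). \tag{23}
$$

Since $F$ is bounded, (18) gives a constant $\nu'>0$ with

$$
G_{\mu^s}(\zeta^{\rm b})\le-\nu'\sum_{t<N}\|e^{\rm b}_t\|^2-\nu\sum_{t=N+1}^\tau\|x^{\rm b}_t\|^2 .
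$$

Let $\varphi(e):=\|e\|_S^2$ if $\|e\|\le H$, and $\varphi(e):=\nu'\|e\|^2$ otherwise. Using $\|x^{\rm b}_t\|^2\ge\frac12\|x_t\|^2-\|x^{\rm n}_t\|^2$ and (22) in (23), we get

$$
G_\mu(\zeta)\le c(1+H^2)-\sum_{t<N}\varphi(e_t)-\frac\nu2\sum_{t=N+1}^\tau\|x_t\|^2 .
$$

Integrate the states after time $N$ using (19). Then integrate $x_N,\dots,x_1$ in turn. Given the past, $e_t$ is a translate of $x_{t+1}$, so

$$
\mathcal I[e^{G_\mu/2}]\le c_0e^{c(1+H^2)}\Big(\det S^{-1/2}+\int_{\|e\|>H}\exp\big(-\tfrac{\nu'}2\|e\|^2\big)\,de\Big)^N .
$$

Condition (9) for $\mu^s$ gives

$$
-\log\det S\le\int f\,d\mu^s\le\int f\,d\mu+\frac\varepsilon4.
$$

Choose $H$ so that the tail integral is at most $\varepsilon/8$. Since $f>0$, the expression in parentheses is then at most $\exp(\frac12\int f\,d\mu+\frac\varepsilon4)$. Finally, choose $N$ so large that $c_0e^{c(1+H^2)}\le e^{N\varepsilon/4}$. This proves (b) for regulation epochs.

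*2) Probing epochs:* For a path or sequence, write $[\zeta]^2:=\sum_tz_t^\top\mathcal V_\mu z_t$. We have $\|\mathsf G_{\Theta_\mu,0}\xi\|\ge\sigma_0$ and $\|\mathsf G_{\Theta_\mu,s\mathcal V_\mu}\xi\|\le\sigma_0/2$. Subtracting shows that $\sum_t\|\mathcal V_\mu\xi_t\|^2\ge\sigma_0^2/4$. Hence $[\xi]^2\ge\omega$.

The vector $\xi$ vanishes from time $N\le\tau$ onward. Its cross term with $\zeta^{\rm b}$ in $G_{\mu^s}$ therefore equals $\langle\mathsf G_{\Theta_\mu,s\mathcal V_\mu}\xi,\zeta^{\rm b}\rangle$, with $\zeta^{\rm b}$ extended by zeros. Using $1-s>\alpha$, (18) and (21),

$$
\begin{aligned}
G_\mu(r\xi+\zeta^{\rm b})&=G_{\mu^s}(r\xi+\zeta^{\rm b})-(1-s)[r\xi+\zeta^{\rm b}]^2\\
&\le2\kappa r^2+4\kappa r\|\zeta^{\rm b}\|-\nu\|\zeta^{\rm b}\|^2-\alpha\Big(\frac{\omega r^2}2-\bar v\|\zeta^{\rm b}\|^2\Big)\\
&\le-\frac{\alpha\omega}4r^2-\frac\nu2\|\zeta^{\rm b}\|^2 .
\end{aligned}
$$

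The actual path differs from $r\xi+\zeta^{\rm b}$ only in $x_0$. This changes $G_\mu$ by at most $c(1+r+\|\zeta^{\rm b}\|)$. Therefore

$$
G_\mu(\zeta)\le c-\frac{\alpha\omega}8r^2-\frac\nu4\|\zeta^{\rm b}\|^2,
$$

with $c$ independent of $r$.

Each $x^{\rm b}_t$ is a translate of $x_t$, and the two agree for $t\ge N$. By (19), $\mathcal I[e^{G_\mu/2}]\le c^{N+1}e^{-\alpha\omega r^2/16}$. Choose $r$ so that this is at most one. This proves (b) for probing epochs.

*3) Part (a):* With the parameters fixed, $\|\zeta^{\rm n}\|$ is bounded in both modes, regardless of the length of the epoch. Expanding the quadratic form and using (18) gives

$$
G_\Theta(\zeta)\le c(1+\|\zeta^{\rm b}\|)-\nu\|\zeta^{\rm b}\|^2\le c_1-\tfrac\nu4\|\zeta\|^2. \qquad∎
$$

### E. Proof of Theorem 2

*1) Necessity:* Let $f$ be achievable and let $\mu$ be admissible. By Carathéodory's theorem, some finitely supported belief has the same integrals of $\Theta$, $\Theta^\top\Theta$ and $f$ as $\mu$. Applying Theorem 1 to it gives (9).

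*2) Choice of $\eta$:* Now assume (9), and take the parameters of Lemma 2. For a completed epoch, define

$$
g(\Theta):=G_\Theta(\zeta)-Nf(\Theta),\qquad h:=\frac1\eta\log\int e^{\eta g}\,d\mu+\eta\|\zeta\|^2 .
$$

If $\eta\le\nu/8$, Lemma 2(a) gives $h\le c_1-\frac\nu8\|\zeta\|^2$.

On the set $\|\zeta\|\le D$, the function $g$ is uniformly bounded. Hoeffding's lemma then gives $h\le\int g\,d\mu+\eta c_D$, with $c_D$ independent of $\eta$, $\mu$ and $x_0$. Splitting the integral at $\|\zeta\|=D$ and using Lemma 2(b) and (20),

$$
\mathcal I[e^{h/2}]\le e^{(\eta c_D+N\varepsilon)/2}+c_Ne^{c_1/2-\nu D^2/32}.
$$

Choose $D$ large and then $\eta$ small. We obtain

$$
\mathcal I[e^{h/2}]\le e^{N\varepsilon}\qquad\text{for all }\mu\text{ and all }\|x_0\|\le L. \tag{24}
$$

*3) Comparison with the true model:* Index the epochs by $j$. The update (5) is $d\mu_{j+1}\propto e^{\eta g_j}d\mu_j$, because the stage costs do not depend on $\Theta$. The normalizing constants telescope, so

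$$
\sum_{j\le M}h_j=\frac1\eta\log\int\exp\Big(\eta\sum_{j\le M}g_j\Big)d\mu_1+\eta\sum_{j\le M}\|\zeta_j\|^2 .
$$

There is a radius such that any $\Theta,\Theta'\in\mathcal C$ within that distance satisfy $|f(\Theta')-f(\Theta)|\le\varepsilon$ and $|G_{\Theta'}(\zeta)-G_\Theta(\zeta)|\le\eta\|\zeta\|^2$ for all paths. By compactness and full support, all balls of this radius centered in $\mathcal C$ have $\mu_1$-mass at least some $p_0>0$. Restricting the integral to the ball around $\Theta$ gives

$$
\sum_{j\le M}G_\Theta(\zeta_j)\le\sum_{j\le M}h_j+MN\big(f(\Theta)+\varepsilon\big)+\frac1\eta\log\frac1{p_0}. \tag{25}
$$

*4) Integration:* Split the integral (12) according to the number $M\le T/N$ of epochs completed by time $T$. By Lemma 2(a) and (20), the integral over the unfinished epoch is at most a constant.

For the completed epochs, apply (25) and drop the constraint on their total length. Every epoch starts with $\|x_0\|\le L$, so we can integrate them in reverse order using (24). This gives

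$$
e^{J_T(\pi,\Theta)/2}\le c\sum_{0\le M\le T/N}e^{MN(f(\Theta)+3\varepsilon)/2}\le c'e^{T(f(\Theta)+3\varepsilon)/2}.
$$

Replacing $\varepsilon$ by $\varepsilon/3$ proves (10).

*5) Removing $\varepsilon$:* Run the algorithm in stages. Stage $k$ resets the belief, uses the parameters for $\varepsilon=1/k$, and lasts $M_k\ge1$ epochs. The stages can be concatenated because $L$ does not depend on $\varepsilon$.

Let $b_k\ge1$ bound the product of the two constant factors of stage $k$, each taken to be at least one. These are the prior-mass factor from (25) and the factor for an unfinished epoch. Choose $M_k\ge k\sum_{i\le k+1}\log b_i$.

Suppose that $M$ epochs have been completed in total and that the next epoch belongs to stage $k$. Let $N_{(j)}$ and $\varepsilon_{(j)}$ be the parameters of epoch $j$, and let $t_M:=\sum_{j\le M}N_{(j)}\le T$. The argument above bounds the contribution of this case to (12) by

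$$
\exp\Big(\tfrac12t_Mf(\Theta)+\sum_{i\le k}\log b_i+\tfrac32\sum_{j\le M}N_{(j)}\varepsilon_{(j)}\Big).
$$

For $k\ge2$, the first sum is at most $t_M/(k-1)$. Both sums are therefore $o(t_M)$ as $M\to\infty$, and neither depends on $\Theta$. There are at most $T+1$ possible values of $M$. Hence $J_T(\pi,\Theta)\le Tf(\Theta)+o(T)$ uniformly on $\mathcal C$. ∎

### F. Proof of Proposition 2

We return to a general $\gamma$. Write $J_\star(B)=j(B^2)$.

*1) The function $j$ is decreasing and convex:* For $\mathcal V=0$, the Riccati equation and the closed loop are

$$
\frac{B^2}R-\frac1{\gamma^2}=\frac{A^2}{P-Q}-\frac1P=:\psi(P),\qquad F_K=\frac{P-Q}{AP}.
$$

The stabilizing solution satisfies $0<P-Q<|A|P$. On this interval, $\psi'<0$ and $\psi''>0$. Thus $P$ is decreasing and convex in $B^2$. The same holds for $j$, since (7) is increasing and convex in $P$.

*2) Upper bound:* Let $\mu$ be admissible, with mean $\bar B$ and variance $v\le\beta^2$. Its bonus replaces $R$ by $R-\gamma^2v$.

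Suppose first that $\gamma^2v\ge R$. At $s=R/(\gamma^2v)$, the modified input penalty vanishes, so $P(\Theta_\mu,s\mathcal V_\mu)=Q$. Lemma 1 then gives $P(\Theta_\mu,\mathcal V_\mu)\le Q$. Every known-model solution is at least $Q$, so the bracket on the right of (11) is nonpositive.

Suppose instead that $\gamma^2v<R$. Lemma 1, Jensen's inequality and convexity give

$$
\tilde J(\Theta_\mu,\mathcal V_\mu)-\int J_\star\,d\mu\le j(\bar B^2)-j(\bar B^2+v)\le j(0)-j(v)\le j(0)-j\big(\min\{\beta^2,R/\gamma^2\}\big).
$$

*3) Lower bound:* Take $\mu=\frac12(\delta_b+\delta_{-b})$ with $0\le b\le\beta$ and $b<\sqrt R/\gamma$. Its mean input gain is zero. For every $s\in[0,1]$, we have $\Psi=R-s\gamma^2b^2>0$ and $K=0$, and the stabilizing solution is that of the known model $B=0$.

Thus $\mu$ is admissible, and the bracket in (11) equals $j(0)-j(b^2)$. Letting $b$ increase to $\min\{\beta,\sqrt R/\gamma\}$ completes the proof. ∎
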